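# A short convergence proof for the Kim–Buong method for equilibrium problems and infinite families of nonself strictly pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Buong proposed an iteration for finding a point that solves a monotone equilibrium problem and is fixed by countably many nonself strictly pseudocontractive mappings in a Hilbert space. We give a short proof of their strong convergence theorem, based on one recursive inequality and one lower bound for a penalty function. We keep their assumptions on the data, including solvability and a summability condition on the weights. The regularization parameters $\alpha_n>0$ and steps $\beta_n>0$ need only satisfy $\alpha_n\to0$, $\sum\alpha_n\beta_n=\infty$ and an explicit upper bound on $\beta_n$.

**MSC:** 47J25; 47H09; 47H05

**Keywords:** regularization; equilibrium problem; strict pseudocontraction; penalty function

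## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The equilibrium problem associated with $G:C\times C\to\mathbb R$ has the solution set

$$\mathrm{EP}(G)=\{u\in C: G(u,v)\ge0\ \ \forall v\in C\}.$$

**Assumption A** For all $u,v,z\in C$:

- (A1) $G(u,u)=0$;
- (A2) $G(u,v)+G(v,u)\le0$;
- (A3) $G(u,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}G((1-t)u+tz,v)\le G(u,v)$.

For $i\ge1$, let $T_i:C\to H$ be $\lambda_i$-strictly pseudocontractive [1]. This means that $0\le\lambda_i<1$ and, with $A_i=I-T_i$,

$$\|T_ix-T_iy\|^2\le\|x-y\|^2+\lambda_i\|A_ix-A_iy\|^2,\quad\forall x,y\in C.\tag{1.1}$$

Writing $F(T_i)$ for the fixed point set of $T_i$, we seek a point of

$$\mathcal S=\mathrm{EP}(G)\cap\bigcap_{i=1}^\infty F(T_i).$$

For a single nonexpansive mapping, this problem was treated by Takahashi and Takahashi [2]. Infinite families of nonexpansive self-mappings were treated by Maingé [3] when $G\equiv0$, and by Ceng and Yao [4] for general $G$.

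For nonself strict pseudocontractions, Kim and Buong [5] choose weights $\gamma_i>0$ with

$$\gamma:=\sum_{i=1}^\infty\frac{2\gamma_i}{1-\lambda_i}<\infty.\tag{1.2}$$

For $x\in C$, let $T_0x$ denote the point $u\in C$ satisfying

$$G(u,v)+\langle u-x,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.3}$$

Under Assumption A such a point exists for every $x$ [6, 7]; its uniqueness is checked in Section 2. Their iteration is

$$z_{n+1}=P_C\Big(z_n-\beta_n\Big[z_n-T_0z_n+\sum_{i=1}^\infty\gamma_iA_iz_n+\alpha_nz_n\Big]\Big),\quad n\ge0.\tag{1.4}$$

As in [5, (2.8)], the starting point $z_0$ is any point of $C$, the domain of the $T_i$.

**Theorem 1.1** [5, Theorem 2.6] *Suppose that Assumption A and (1.2) hold and that $\mathcal S\ne\emptyset$. Let $\alpha_n,\beta_n>0$ satisfy*

$$\alpha_n\to0,\qquad\frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2\beta_n}\to0,\qquad\sum_{n=0}^\infty\alpha_n\beta_n=\infty,\qquad\limsup_{n\to\infty}\frac{\beta_n(2+\gamma+\alpha_n)^2}{\alpha_n}<1.$$

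*Then the sequence (1.4) converges strongly to a point of $\mathcal S$.*

The proof in [5] constructs a path of regularized solutions, proves that the path converges, estimates its variation, and shows that the iterates follow it. See [8] for iterative regularization of general monotone variational inequalities.

Related iterations have been analyzed without a path. Boţ and Meier [9] prove boundedness, then asymptotic regularity, and then estimate an inner product using the characterization of the projection onto the solution set. Maingé [10] replaces asymptotic regularity by a case distinction on the monotonicity of the errors. The argument closest to ours is that of Sulaver [11, Lemmas 2.1–2.3 and Theorem 3.1], who avoids the case distinction by keeping the residual, divided by $\alpha_n$, inside the error recursion. To our recollection this device also occurs earlier, for example in [12]. The proof in [11] still needs boundedness of the iterates, convexity of the solution set, the projection characterization, and a comparison of consecutive iterates along subsequences.

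We prove Theorem 1.1 with none of these steps and with no path. We arrange the one-step estimate in the form

$$\|z_{n+1}-u^*\|^2\le(1-\alpha_n\beta_n)\|z_n-u^*\|^2+\alpha_n\beta_n\big(\|u^*\|^2-\Phi_{\alpha_n}(z_n)\big),$$

where $u^*$ is a solution of least norm and $\Phi_\alpha$ is a penalty function. The last bracket has nonpositive upper limit along *every* sequence in $C$, so nothing further has to be proved about the iterates. The condition on $|\alpha_n-\alpha_{n+1}|$ is not needed, and small constant steps are allowed.

The individual ingredients are known. The bound on $\Phi_\alpha$ adapts the usual compactness argument for Tikhonov regularization (see [13, Section 10.2]), together with Minty's argument as used in [6, 7]. Norms of iterates are compared with the least norm of a solution in, for example, [14]. The final scalar step is a case of Xu's lemma [15, Lemma 2.5]. Everything we need from these sources is proved below.

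Our convergence proof takes three standard facts for granted:

- $P_C$ is nonexpansive.
- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous.

The solvability of (1.3) guarantees that the iteration can be run, but it does no work in the convergence proof. That proof evaluates $T_0$ only at the iterates and at points of $\mathcal S$.

## 2 Main results

In this section Assumption A and (1.2) hold, and $\mathcal S\ne\emptyset$. Put $A_0=I-T_0$, $\gamma_0=k_0=1$, and $k_i=(1-\lambda_i)/2$ for $i\ge1$. Then $\sum_{i\ge0}\gamma_i/k_i=1+\gamma$, and

$$k_i\|A_ix-A_iy\|^2\le\langle A_ix-A_iy,x-y\rangle,\quad\forall x,y\in C,\ i\ge0.\tag{2.1}$$

For $i\ge1$, this is (1.1) with its left side expanded. For $i=0$, let $u$ and $u'$ solve (1.3) for $x$ and $y$, respectively. Test each inequality at the other solution, add, and use (A2) to get

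$$\langle(x-u)-(y-u'),u-u'\rangle\ge0.$$

When $x=y$ this gives $u=u'$, and in general it is (2.1).

Every $p\in\mathcal S$ solves (1.3) with $x=p$, so $A_ip=0$ for all $i\ge0$. By (2.1), $\|A_ix\|\le\|x-p\|/k_i$. Hence the series

$$Bx=\sum_{i=0}^\infty\gamma_iA_ix,\qquad R(x)=\sum_{i=0}^\infty\gamma_ik_i\|A_ix\|^2$$

converge absolutely, and (1.4) reads $z_{n+1}=P_C(z_n-\beta_n[Bz_n+\alpha_nz_n])$. For $\alpha>0$, define the penalty function

$$\Phi_\alpha(x)=(1-\alpha)\|x\|^2+\frac{R(x)}{\alpha}.$$

**Lemma 2.1** *For $x\in C$, $p\in\mathcal S$ and $\alpha>0$,*

$$2\langle Bx+\alpha x,x-p\rangle\ge2R(x)+\alpha\big(\|x-p\|^2+\|x\|^2-\|p\|^2\big),\tag{2.2}$$

$$\|Bx+\alpha x\|^2\le(2+\gamma)\big(R(x)+\alpha^2\|x\|^2\big).\tag{2.3}$$

*Proof* Summing (2.1) with $y=p$ and weights $\gamma_i$ gives $\langle Bx,x-p\rangle\ge R(x)$. Since $2\langle x,x-p\rangle=\|x-p\|^2+\|x\|^2-\|p\|^2$, we obtain (2.2). For (2.3), apply the Cauchy–Schwarz inequality to

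$$\|Bx+\alpha x\|\le\sum_{i=0}^\infty\sqrt{\gamma_i/k_i}\cdot\sqrt{\gamma_ik_i}\,\|A_ix\|+1\cdot\alpha\|x\|.\qquad\square$$

**Lemma 2.2** *The set $\mathcal S$ contains an element $u^*$ of least norm. For every sequence $\{x_n\}\subset C$ and all positive $\alpha_n\to0$,*

$$\liminf_{n\to\infty}\Phi_{\alpha_n}(x_n)\ge\|u^*\|^2.$$

*Proof* Let $\ell\in[0,\infty]$ be the lower limit. We claim that if $\ell<\infty$, then some $w\in\mathcal S$ has $\|w\|^2\le\ell$. This proves both assertions. Indeed, $R$ vanishes on $\mathcal S$, so the claim applied to a norm-minimizing sequence in $\mathcal S$ produces $u^*$. Applied to an arbitrary sequence, it then gives the inequality.

Pass to a subsequence along which $\Phi_{\alpha_n}(x_n)\to\ell$. By the definition of $\Phi_\alpha$, this subsequence is bounded and $R(x_n)\to0$, so $A_ix_n\to0$ for each $i\ge0$. Passing to a further subsequence, we have $x_n\rightharpoonup w\in C$ with $\|w\|^2\le\ell$. It remains to show that $w\in\mathcal S$.

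For $i\ge1$, (2.1) gives

$$k_i\|A_ix_n-A_iw\|^2\le\langle A_ix_n-A_iw,x_n-w\rangle\to0,$$

so $A_iw=0$.

Next, $y_n:=T_0x_n$ satisfies $y_n-x_n\to0$, and hence $y_n\rightharpoonup w$. By (A3), (A2) and (1.3),

$$G(v,w)\le\liminf_{n\to\infty}G(v,y_n)\le\lim_{n\to\infty}\langle y_n-x_n,v-y_n\rangle=0,\quad\forall v\in C.$$

For $v\in C$, $0<t<1$ and $v_t=(1-t)w+tv$, conditions (A1) and (A3) now give

$$0=G(v_t,v_t)\le(1-t)G(v_t,w)+tG(v_t,v)\le tG(v_t,v).$$

Dividing by $t$ and using (A4), we get $G(w,v)\ge0$. Thus $w\in\mathcal S$. $\square$

Fix any element $u^*$ of least norm in $\mathcal S$. The two lemmas also yield the regularization theorem [5, Theorem 2.5]. We include it for completeness; it is not used in the proof of Theorem 2.4.

**Theorem 2.3** *Suppose that Assumption A and (1.2) hold and that $\mathcal S\ne\emptyset$. For each $\alpha>0$, exactly one $x_\alpha\in C$ satisfies*

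$$\langle Bx_\alpha+\alpha x_\alpha,v-x_\alpha\rangle\ge0,\quad\forall v\in C.\tag{2.4}$$

*Moreover:*

(i) *$x_\alpha\to u^*$ strongly as $\alpha\to0$;*

(ii) *$\|x_\alpha-x_\beta\|\le\frac{|\alpha-\beta|}{\alpha}\|u^*\|$ for all $\alpha,\beta>0$.*

*Proof* Since (1.3) is solvable, $B$ is defined on all of $C$. By (2.1), it is monotone and $(1+\gamma)$-Lipschitz. For $\tau>0$, the solutions of (2.4) are the fixed points of $P_C(I-\tau(B+\alpha I))$. The square of the Lipschitz constant of this map is at most $1-2\tau\alpha+\tau^2(1+\gamma+\alpha)^2$, which is less than $1$ for small $\tau$. Banach's contraction principle gives existence and uniqueness.

(i) By (2.4) with $v=u^*$ and (2.2),

$$\|x_\alpha-u^*\|^2+\|x_\alpha\|^2+2R(x_\alpha)/\alpha\le\|u^*\|^2.$$

Hence $\|x_\alpha\|\le\|u^*\|$ and $\|x_\alpha-u^*\|^2\le\|u^*\|^2-\Phi_\alpha(x_\alpha)$. Now apply Lemma 2.2 along any sequence $\alpha_n\to0$.

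(ii) Test the inequalities for $x_\alpha$ and $x_\beta$ at each other's solution and add. Monotonicity of $B$ gives $\alpha\|x_\alpha-x_\beta\|^2\le(\beta-\alpha)\langle x_\beta,x_\alpha-x_\beta\rangle$. The assertion follows from $\|x_\beta\|\le\|u^*\|$. $\square$

We come to the main theorem.

**Theorem 2.4** *Suppose that Assumption A and (1.2) hold and that $\mathcal S\ne\emptyset$. Let $\alpha_n,\beta_n>0$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n\beta_n=\infty,\qquad(2+\gamma)\beta_n\le1\ \text{ for all large }n.\tag{2.5}$$

*Then, for every $z_0\in C$, the sequence (1.4) converges strongly to the unique element of least norm in $\mathcal S$.*

*Proof* Put $a_n=\|z_n-u^*\|^2$, $t_n=\alpha_n\beta_n$ and $d_n=Bz_n+\alpha_nz_n$. For large $n$, the nonexpansiveness of $P_C$, Lemma 2.1 and $(2+\gamma)\beta_n\le1$ give

$$\begin{aligned}
a_{n+1}&\le a_n-2\beta_n\langle d_n,z_n-u^*\rangle+\beta_n^2\|d_n\|^2\\
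&\le a_n-2\beta_nR(z_n)-t_n\big(a_n+\|z_n\|^2-\|u^*\|^2\big)+\beta_n\big(R(z_n)+\alpha_n^2\|z_n\|^2\big)\\
&=(1-t_n)a_n+t_n\big(\|u^*\|^2-\Phi_{\alpha_n}(z_n)\big).
\end{aligned}$$

Let $\varepsilon>0$. By Lemma 2.2 and (2.5), there is $N$ such that, for $n\ge N$, this estimate holds, its last bracket is at most $\varepsilon$, and $t_n<1$. Then $a_{n+1}-\varepsilon\le(1-t_n)(a_n-\varepsilon)$, and so

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-t_j)\to0,$$

because $\sum t_j=\infty$. Since $\varepsilon$ is arbitrary, $z_n\to u^*$. This holds for every choice of the least-norm element $u^*$, which is therefore unique. $\square$

**Remark** Theorem 2.4 contains Theorem 1.1. The last hypothesis of Theorem 1.1 forces $\beta_n<\alpha_n/4$ for large $n$, so $\beta_n\to0$ and (2.5) holds. The inclusion is strict: $\alpha_n=1/(n+1)$ and $\beta_n=1/(2+\gamma)$ satisfy (2.5), but violate the second and fourth parameter conditions of Theorem 1.1.

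## 3 Application

Following [5, Section 3], we add a variational inequality to the problem. Let $A^0:C\to H$ be monotone and hemicontinuous, that is, weakly continuous along segments. Put

$$G^0(u,v)=\langle A^0u,v-u\rangle,\qquad VI(C,A^0)=\mathrm{EP}(G^0).$$

The bifunction $G^0$ satisfies Assumption A. Conditions (A1) and (A3) are immediate, (A2) is the monotonicity of $A^0$, and (A4) follows from hemicontinuity. Let $T^0x$ be the solution of (1.3) with $G^0$ in place of $G$, and consider

$$z_{n+1}=P_C\big(z_n-\beta_n[Bz_n+z_n-T^0z_n+\alpha_nz_n]\big),\quad z_0\in C.\tag{3.1}$$

**Theorem 3.1** *Suppose that Assumption A and (1.2) hold, that $A^0:C\to H$ is monotone and hemicontinuous, and that $\mathcal S\cap VI(C,A^0)\ne\emptyset$. Let $\alpha_n,\beta_n>0$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n\beta_n=\infty,\qquad(4+\gamma)\beta_n\le1\ \text{ for all large }n.$$

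*Then the sequence (3.1) converges strongly to the element of least norm in $\mathcal S\cap VI(C,A^0)$.*

*Proof* By (1.3), $F(T^0)=VI(C,A^0)$. The case $i=0$ of (2.1), applied to $G^0$, shows that $T^0$ satisfies (1.1) with constant $0$. Adjoin $T^0$ to the family $\{T_i\}_{i\ge1}$ with weight $1$. This replaces $\gamma$ by $\gamma+2$ and turns (1.4) into (3.1), so Theorem 2.4 applies. $\square$

The hypotheses of [5, Theorem 3.1] also force $\beta_n\to0$, so that result follows as well.

## References

1. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert spaces. J. Math. Anal. Appl. **20**, 197–228 (1967)
2. Takahashi, S, Takahashi, W: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506–515 (2007)
3. Maingé, PE: Approximation methods for common fixed points of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **325**, 469–479 (2007)
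4. Ceng, LC, Yao, JC: Hybrid viscosity approximation schemes for equilibrium problems and fixed point problems of infinitely many nonexpansive mappings. Appl. Math. Comput. **198**, 729–741 (2008)
5. Kim, JK, Buong, N: A new iterative method for equilibrium problems and fixed point problems for infinite family of nonself strictly pseudocontractive mappings. Fixed Point Theory Appl. (2013)
6. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
7. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
8. Xu, X, Xu, HK: Regularization and iterative methods for monotone variational inequalities. Fixed Point Theory Appl. **2010**, Article ID 765206 (2010)
9. Boţ, RI, Meier, D: A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. arXiv:1911.11656 (2019)
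10. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
11. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
12. Wang, Y, Wang, F, Xu, HK: Error sensitivity for strongly convergent modifications of the proximal point algorithm. J. Optim. Theory Appl. **168**, 901–916 (2016)
13. Clason, C: Regularization of inverse problems. arXiv:2001.00617 (2020)
14. Attouch, H, László, S: Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. arXiv:2104.11987 (2021)
15. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
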